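# Leaky instance encoders still know the concept

Claude

*Autonomous unpublished manuscript*

## Abstract

Carlini, Garg, Jha, Mahloujifar, Mahmoody and Tramèr (2021) showed that the concept being learned can be extracted from a useful instance encoder with two labeled examples. Their theorem requires perfect privacy and a fresh key for every example. We remove both requirements and determine the price.

Suppose the encoder has leakage $\eta$, and a learner reaches balanced accuracy $(1+\gamma)/2$ from $m$ encoded examples. If $\gamma>2\eta$, we recover the label of every input. If $\eta<\gamma\le 2\eta\le1$, we recover nearly a $\gamma/(2\eta)$ fraction of the labels and abstain on the rest. This fraction is optimal, and for $\gamma<\eta$ the encoder need not know anything. With fresh keys and $O(\ell+1)$ labeled examples, extraction takes time $\exp(O(\eta^2m^2/(\ell+\eta m)))\cdot\mathrm{poly}(m)$. For $\ell\le m/4$, no black-box extractor improves this exponent by more than a constant factor. We also give matching bounds when one key encodes the whole dataset, as in NeuraCrypt.

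## 1 Introduction

An instance encoder transforms each example before an untrusted party trains on it. Two things are asked of it:

1. **Utility:** a model trained on encodings predicts the labels of new encodings.
2. **Privacy:** an encoding says little about its instance beyond the label.

An encoder that already knows the concept can meet both demands by outputting the label, but then there is nothing left to learn. We determine when such knowledge is unavoidable, and how hard it is to extract.

### 1.1 Concept Extraction

The main theorem of [CGJ+21] concerns *weakly-ideal* encoders. These preserve labels, and they give identically distributed encodings to any two instances with the same label. Given such an encoder, a weak learner and one example of each label, the theorem predicts the concept everywhere in polynomial time. Its proof builds a training set by encoding the two examples over and over.

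This leaves two gaps. First, the simulation relies on perfect privacy. A remark in [CGJ+21] suggests that a small statistical distance can be tolerated, without saying how small, and a hybrid argument tolerates only $O(1/m)$. Second, the simulated examples have independent keys. A NeuraCrypt user [YEO+21] encodes all training and test data under one key, and the resulting model may be useless under any other key.

### 1.2 Privacy Game

**Setup.** All sets are finite. Fix a concept $c:X\to\{0,1\}$ and a distribution $\mathcal D$ under which each label has probability at least $p>0$. The randomized encoder $E(x,k)$ may use auxiliary information $\mathsf{aux}(c)$, which we omit from the notation. Let $P_x$ be the distribution of $E(x,k)$ under a random key. The learner $L$ maps any $m$ labeled encodings to a Boolean hypothesis $h$ on encodings.

**Alice** receives from Bob two instances $x_0,x_1$ with the same label. She draws a key $k$ and a bit $b$, and returns $E(x_b,k)$.

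**Bob** guesses $b$. In the no-instance attack (NIA) he sees nothing more. In the chosen-instance attack (CIA) he may request encodings under $k$ of any instances other than $x_0,x_1$.

Both games are from [CGJ+21]. We say that the *leakage* is at most $\eta$ if no Bob wins with probability above $(1+\eta)/2$. For NIA, this means $\mathrm{TV}(P_x,P_{x'})\le\eta$ whenever $c(x)=c(x')$.

**Utility.** Let $\mathcal D^y$ be $\mathcal D$ conditioned on label $y$, and let $\mathcal D^{\rm bal}=(\mathcal D^0+\mathcal D^1)/2$. A *score* is a function $s:X\to[0,1]$, and its *gap* is $\mathbb E_{\mathcal D^1}s-\mathbb E_{\mathcal D^0}s$. We consider two kinds of protocol $(E,L)$.

- A **fresh-key protocol** has NIA leakage at most $\eta$. When $m$ labeled samples from $\mathcal D$ are encoded under independent keys, with probability at least $\rho>0$ the learner returns an $h$ whose score $s_h(x)=\Pr_{z\sim P_x}[h(z)=1]$ has gap at least $\gamma$.
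- A **shared-key protocol** has CIA leakage at most $\eta$. For a sequence $S$ of $m$ labeled instances, define $s_S(x)$ as follows: draw one key $k$, encode $S$ under $k$, train $h$, and take the overall probability that $h(E(x,k))=1$. When $S$ consists of $m$ labeled samples from $\mathcal D$, the expected gap of $s_S$ is at least $\gamma$.

### 1.3 Results

Table 1 gives the cost of recovering the concept. For fresh keys, the cost is governed by a birthday bound. For example, at leakage $m^{-3/4}$, about $\sqrt m/\log m$ labels are necessary and sufficient for polynomial-time black-box extraction.

| Result | Keys | Leakage | Labeled examples | Time |
|---|---|---|---|---|
| [CGJ+21, Thm. 1] | fresh | $0$ | $2$ | polynomial |
| [CDG+21, Thm. 5] | none | $O(\gamma)$ | full training sets | polynomial |
| Ours | fresh | $\eta$ | $1$ | $e^{\Theta(\eta m)}$ |
| Ours | fresh | $\eta$ | $1\le\ell\le m/4$ | $e^{\Theta(\eta^2m^2/(\ell+\eta m))}$ |
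| Ours | shared | $\eta$ | $1\le\ell\le m/4$ | $e^{\Theta(m)}$ |
| Ours | shared | $\eta$ | $O(m)$ | polynomial |

*Table 1. Times omit polynomial factors. Our rows allow unlabeled samples and treat $\gamma-2\eta>0$, $p$, $\rho$ and the failure probability as constants. The shared-key rows assume that $\mathcal D$ has no heavy points. Lower bounds are for black-box extractors.*

We also determine how much of the concept can be recovered when $\gamma\le2\eta$. The fraction jumps from zero to one half at $\gamma=\eta$, and then grows linearly in $\gamma$.

The closest result besides [CGJ+21] is Theorem 5 of [CDG+21]. For unkeyed encoders, it uses fully labeled training sets to obtain either a distinguishing attack or a nearly perfect classifier. Tolerance of constant leakage when labels are plentiful is therefore due to that paper. The idea of evaluating a hypothesis on repeated encodings comes from these two works. Our contributions are the trade-off between labels and time, the exact recoverable fraction, the shared-key results, and the lower bounds.

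Other work studies the limits of private representations [SKG+24, XSD24] or bounds reconstruction from encodings [MGKS23, HLM26]. Those results concern how much an encoding leaks, rather than the cost of extracting the concept.

## 2 Our Extractor

The extractor has oracle access to $E$ and $L$, chooses its own keys, and can draw unlabeled samples. As in [CGJ+21], it knows the parameters and the probability of each label. It takes a label budget $\ell\ge0$, a slack $\xi>0$ and a failure probability $\tau$. Its steps are:

1. Build a list of scores, one of which has a large gap.
   - §2.1.1 Obtain or guess the labels of a whole training set, or
   - §2.1.2 obtain or guess the labels of a small pool, and resample it.
2. Turn the scores into labels.
   - §2.2.1 Certify that certain pairs of instances have different labels.
   - §2.2.2 Propagate a known label along these pairs.

The extractor never has to identify the good score. Privacy constrains every score on the list, including those trained on wrong labels.

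### 2.1 Build candidate scores

We run $\lceil(10/\rho)\ln(5/\tau)\rceil$ independent rounds for fresh keys, and $\lceil(2/\xi)\ln(5/\tau)\rceil$ for a shared key.

#### 2.1.1 Label a whole training set

We use this round if the key is shared, or $\ell\ge m$, or $\eta>1/2$.

Draw $m$ instances. If $\ell\ge m$, draw them with their labels, and otherwise try all $2^m$ labelings. For each labeled sequence $S$, list $s_S$ if the key is shared. If keys are fresh, encode $S$, train $h$, and list $s_h$.

#### 2.1.2 Resample a small pool

In all other cases, set
$$n^*=\lfloor16\eta m/\rho^2\rfloor+1,\qquad n=\max(\ell,n^*),\qquad t=4\eta m/\rho,\qquad B=e^{t^2/(n-t)} .$$
Draw $\lceil4n/p\rceil$ instances. If $\ell\ge n^*$, draw them with their labels, and otherwise try all labelings. For each labeling with at least $n$ instances of each label, the first $n$ of each form a *pool*.

A *resampled training set* has $m$ independent entries. For each entry, draw a label with the true label probabilities, pick a uniform pool member with that label, and encode it under a fresh key. For each pool, train on $\lceil B\rceil$ resampled sets and list the resulting scores $s_h$.

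A resampled set can be at statistical distance nearly $1$ from a genuine one. However, we will show that only about $\eta m$ of its entries carry significant information about their pool members. When those entries come from distinct members, which happens with probability roughly $1/B$ or more, the set looks genuine.

### 2.2 Turn scores into labels

#### 2.2.1 Certify pairs

Form a graph on the test point $x$, some labeled examples called *anchors*, and $\lceil4\ln(10/\tau)/(p\xi)\rceil$ fresh unlabeled samples.

Every listed score is the success probability of an experiment that the extractor can run. Estimate all scores at all vertices to within $\xi/4$, with total failure probability at most $\tau/5$. Join $u$ and $v$ if some estimated score satisfies
$$|\hat s(u)-\hat s(v)|>\eta+\xi/2 .$$
A shared-key score $s_S$ is used only when neither $u$ nor $v$ occurs in $S$.

#### 2.2.2 Propagate a label

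If a path joins an anchor to $x$, output the anchor's label, flipped once for each edge of the path. Otherwise output $\bot$.

## 3 Theoretical Results

**Notation.** For $0<\eta<1$ and $\gamma\ge\eta$, let
$$\kappa(\gamma,\eta)=\frac12+\frac{\gamma-\eta}{2\min(\eta,1-\eta)} .$$
This equals $\gamma/(2\eta)$ when $\eta\le1/2$. Since $\gamma\le1$, it exceeds $1$ exactly when $\gamma>2\eta$. With the convention $0/0=0$, the exponent of the running time is
$$\Lambda=\begin{cases}\eta^2m^2/(\ell+\eta m)&\text{for fresh keys and }\ell<m,\\ m&\text{for a shared key and }\ell<m,\\ 0&\text{for }\ell\ge m.\end{cases}$$
Oracle calls, samples and evaluations of hypotheses have unit cost. All proofs are in the appendices.

**Theorem 1 (Extraction).** *Let $(E,L)$ be a fresh-key or shared-key protocol. Let $\xi>0$ satisfy $\eta+\xi<\gamma-\xi$, let $0<\tau<1/2$, and put $\kappa=\kappa(\gamma-\xi,\eta+\xi)$. For a shared key, assume*
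$$\max_x\mathcal D(x)\le \frac{a\,\tau\xi^2}{m\log^2(1/\tau)}$$
*for a small enough constant $a>0$.*

*For every integer $\ell\ge0$, the extractor runs in time $e^{O(\Lambda)}\mathrm{poly}(m,1/\xi,\log(1/\tau))$. It uses one arbitrary labeled anchor and $O(\ell\log(1/\tau))$ labeled samples, with an extra factor $1/\xi$ for a shared key. It has the following guarantees.*

1. *For every $x$, it outputs the wrong label with probability at most $\tau$.*
2. *If $\kappa>1$, then for every $x$ it outputs $c(x)$ with probability at least $1-\tau$.*
3. *If $\kappa\le1$, then with $O(\log(1/\tau))$ further labeled samples as anchors, it outputs $c(x)$ with probability at least $\kappa-\tau$ for $x\sim\mathcal D^{\rm bal}$.*

*The constant $a$ and the implied constants depend only on $p$ and $\rho$.*

Appendix B extends the theorem to computational privacy.

**The weakly-ideal case.** The hypotheses of [CGJ+21, Theorem 1] give a fresh-key protocol with $\eta=0$, $\gamma=2\varepsilon$ and $\rho=1-2\delta$. Here $P_x$ depends only on $c(x)$, so the two given examples can stand in for every sample that our extractor draws. This recovers that theorem, without its assumption that encodings preserve labels.

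**The recovered fraction is optimal.** The *yield* of an extractor is its probability of outputting the right label minus its probability of outputting the wrong one, for $x\sim\mathcal D^{\rm bal}$. Theorem 1 gives yield at least $\min(1,\kappa)-2\tau$.

In our lower bounds the concept is random, and the extractor may make $\ell$ adaptive label queries before it sees the test point. In the constructions below, these queries can simulate both anchors and labeled samples.

**Theorem 2.** *Fix $0<\eta,\rho<1$, $0<\gamma\le1$, $\ell$ and $\theta>0$. In each case below there is a concept class with a protocol that meets both definitions of §1.2 for every concept, with $\max_x\mathcal D(x)\le\theta/m$. The bounds hold for computationally unbounded extractors that are given $\mathsf{aux}(c)$.*

1. *If $\gamma<\eta$, the encoder uses no auxiliary information and the yield is at most $\theta$. For fresh keys this also holds at $\gamma=\eta$.*
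2. *If $\gamma\ge\eta$ and $\kappa(\gamma,\eta)<1$, the yield is at most $\kappa(\gamma,\eta)+\theta$.*

**The running time is optimal.** Both our extractor and that of [CGJ+21] use $E$ and $L$ only as oracles. Among such extractors, $\Lambda$ is the right exponent.

**Theorem 3.** *Fix $m$, $\ell\le m/4$, $0<\eta\le1$, $0<\theta<1$, and any bound on the total number of oracle calls. There is a concept class and a distribution over fresh-key protocols, each with leakage at most $\eta$, $\gamma=1$ and $\rho=1-\theta$, on which every black-box extractor making at most $T$ calls to $L$ has yield at most*
$$2Te^{-\Lambda/10}+\theta .$$
*The same holds, with $\Lambda=m$, for shared-key protocols with leakage $0$ and $\gamma=1-\theta$.*

Theorems 1 and 3 make the remark in [CGJ+21] precise. With fresh keys and a constant number of labels, polynomial-time black-box extraction is possible in general exactly when $\eta=O((\log m)/m)$. In the middle of the trade-off we also obtain the leading constant.

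**Corollary 4.** *Consider fresh-key protocols with equally likely labels, constant $\gamma>0$ and $\rho=1-o(1)$, as $m\to\infty$. Suppose $\eta m=o(\ell)$ and $\ell=o(\min(m,\eta^2m^2))$. Then $\ell$ labeled samples and*
$$\exp\Big(\big(\tfrac12+o(1)\big)\,\eta^2m^2/\ell\Big)$$
*calls to $L$ suffice to output $c(x)$ with probability $1-o(1)$, for every $x$. If $\frac12$ is replaced by a smaller constant, no black-box extractor can guarantee yield bounded away from zero.*

**What the encoder must be told.** The thresholds also bound the auxiliary information directly.

**Corollary 5.** *Let $(E,L)$ be a fresh-key protocol with $\gamma>\eta$ for every concept in a class, and suppose $\mathsf{aux}(c)=\mathsf{aux}(c')$. Then $c\oplus c'$ is constant on a set of measure greater than $1/2$ under the balanced distribution of $c$. If $\gamma>2\eta$, then $c'\in\{c,1-c\}$.*

Take the nonzero parities on $\{0,1\}^d$ under the uniform distribution. At $\gamma=\eta$ the encoder needs no auxiliary information, since it can reveal $x$ with probability $\eta$ and erase it otherwise. At any $\gamma>\eta$ the auxiliary information must determine the parity completely, because distinct parities agree on exactly half of the cube.

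**The shared-key assumptions cannot be dropped.** The encoder $x\mapsto x\oplus k$ has NIA leakage $0$ and knows nothing about $c$, yet parities remain learnable under a shared key. So NIA privacy would not suffice. A random permutation of $X$ has CIA leakage $0$ and also knows nothing, yet it allows learning by memorization when $m\gg|X|$. So some bound on point masses is needed.

## 4 Conclusion

**Accuracy beyond the leakage requires prior knowledge.** An encoder that knows nothing can reach gap $\eta$ by publishing each instance with probability $\eta$. Under the assumptions of Theorem 1, any larger gap means that the encoder already determines most labels, up to a global flip. A gap above $2\eta$ means that it determines all of them.

**A shared key can make this knowledge costly to extract.** With few labels, black-box extraction may take exponential time. With $O(m)$ labels it takes polynomial time.

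**Scope.** We treat binary labels and worst-case indistinguishability, as in [CGJ+21]. Our results do not rule out weaker goals such as resistance to reconstruction. The time lower bounds use random oracles and do not cover extractors that inspect the code of $E$ or $L$.

## A Omitted Proofs

### A.1 Resampling a pool

Resampling to imitate a larger dataset is studied in [AGSV20], where the output must be statistically close to genuine. We need only a lower bound on the chance of passing a test, and it must hold for a constant fraction of pools. The second-moment step below is the usual one from soft covering (see [Cuf13]).

**Lemma 6.** *Let $0\le\eta<1$, $0\le t<n$ and $B=e^{t^2/(n-t)}$. Let $(P_x)_{x\in X}$, $R_0$ and $R_1$ be any distributions with $\mathrm{TV}(P_x,R_{c(x)})\le\eta$ for all $x$. Suppose a randomized test accepts a genuine training set, encoded independently according to $(P_x)$, with probability at least $\rho$.*

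*Let the pool $\mathbf u$ consist of $n$ independent samples from each $\mathcal D^y$, and let $q(\mathbf u)$ be the probability that the test accepts a set resampled from $\mathbf u$. Then*
$$\mathbb E_{\mathbf u}\min\{1,Bq(\mathbf u)\}\ \ge\ \rho-\Pr[\max(N_0,N_1)>t]-\sqrt{\frac{\eta m}{2(1-\eta)n}} .$$
*Here we draw $m$ independent labels, mark each independently with probability $\eta$, and let $N_y$ count the marked labels equal to $y$.*

*Proof.* The measure $\min(P_x,R_{c(x)})$ has mass at least $1-\eta$. Let $U_x$ be its normalization. Then $(1-\eta)U_x\le P_x$, so for some distribution $V_x$,
$$P_x=(1-\eta)U_x+\eta V_x,\qquad U_x\le\frac{R_{c(x)}}{1-\eta}.\tag{1}$$
We may therefore generate an encoding by marking it with probability $\eta$, and drawing it from $V_x$ if it is marked and from $U_x$ otherwise.

Let $\bar U_y$ and $\bar V_y$ be the averages of $U_x$ and $V_x$ over $x\sim\mathcal D^y$. Let $\hat U_y$ be the average of $U_x$ over the $n$ pool members with label $y$. Summing over the support of $\bar U_y$ and using (1),
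$$\mathbb E_{\mathbf u}\,\chi^2(\hat U_y\|\bar U_y)=\frac1n\Big(\sum_z\frac{\mathbb E_{x\sim\mathcal D^y}U_x(z)^2}{\bar U_y(z)}-1\Big)\le\frac1n\Big(\sum_z\frac{R_y(z)}{1-\eta}-1\Big)\le\frac{\eta}{(1-\eta)n}.\tag{2}$$

We now modify the resampling experiment twice.

*Experiment 1.* Draw the labels and marks, and reject if $\max(N_0,N_1)>t$. Otherwise, choose pool indices without replacement for the marked entries of each label, and independently for the unmarked entries. Generate the encodings and run the test. Let $q_1(\mathbf u)$ be the acceptance probability.

Fix labels and marks with $N_0,N_1\le t$. Experiment 1 is then ordinary resampling conditioned on an event of probability
$$\prod_{y\in\{0,1\}}\ \prod_{i=0}^{N_y-1}\Big(1-\frac in\Big)\ge\exp\Big(-\sum_y\sum_{i<N_y}\frac{i}{n-t}\Big)\ge\frac1B .$$
Hence $q_1(\mathbf u)\le\min\{1,Bq(\mathbf u)\}$ for every pool.

*Experiment 2.* Proceed as in Experiment 1, but draw each unmarked entry with label $y$ from $\bar U_y$.

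Condition on the pool, labels and marks. In Experiment 1 the unmarked entries have distributions $\hat U_y$, and are independent of each other and of the marked entries. KL divergence adds over independent entries and is at most $\chi^2$. By (2), the expected conditional KL divergence between the experiments is thus at most $\eta m/((1-\eta)n)$. By Pinsker's and Jensen's inequalities, their overall acceptance probabilities differ by at most $\sqrt{\eta m/(2(1-\eta)n)}$.

Finally, average Experiment 2 over the pool. Its marked entries use distinct, independent pool members, and its unmarked entries do not use the pool. Given labels and marks with $N_0,N_1\le t$, the entries are therefore independent, with distributions $\bar V_y$ and $\bar U_y$ respectively. This is exactly the conditional distribution of a genuine training set. So Experiment 2 accepts with probability at least $\rho-\Pr[\max(N_0,N_1)>t]$. Combining the three bounds proves the lemma. ∎

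### A.2 From a gap to certified labels

Predictors that abstain rather than err go back to [RS88]. The next lemma bounds how often ours abstains. It makes no privacy assumption.

Put $\eta'=\eta+\xi$ and $\gamma'=\gamma-\xi>\eta'$. Call a score $s$ *good* if its gap is at least $\gamma-\xi/2$. Call $u,v$ *far* if $|s(u)-s(v)|>\eta'$.

**Lemma 7.** *For every good score there are sets $Z_0,Z_1,G\subseteq X$ such that:*

- *$\mathcal D^y(Z_y)\ge\xi/4$ for $y=0,1$;*
- *any $z_0\in Z_0$ and $z_1\in Z_1$ are far, and every $x\in G$ is far from at least one of them;*
- *either $G=X$ or $\mathcal D^{\rm bal}(G)\ge\kappa(\gamma',\eta')$.*

*In particular, $G=X$ if $\kappa(\gamma',\eta')>1$.*

*Proof.* Let $\alpha$ be least with $\mathcal D^0(s\le\alpha)\ge\xi/4$, and let $\beta$ be greatest with $\mathcal D^1(s\ge\beta)\ge\xi/4$. Set
$$Z_0=\{s\le\alpha\},\qquad Z_1=\{s\ge\beta\},\qquad G=\{s>\alpha+\eta'\}\cup\{s<\beta-\eta'\}.$$
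Both $\mathcal D^0(s<\alpha)$ and $\mathcal D^1(s>\beta)$ are below $\xi/4$, so
$$\mathbb E_{\mathcal D^1}\min(s,\beta)-\mathbb E_{\mathcal D^0}\max(s,\alpha)\ge\gamma'.\tag{3}$$
Thus $\Delta=\beta-\alpha\ge\gamma'>\eta'$, and the first two claims follow.

If $\Delta>2\eta'$, then $G=X$. Otherwise $0<\Delta-\eta'\le\min(\eta',1-\eta')$. At every point,
$$\min(s,\beta)\le\alpha+\eta'+(\Delta-\eta')\mathbf 1_G,\qquad\max(s,\alpha)\ge\beta-\eta'-(\Delta-\eta')\mathbf 1_G .$$
Substituting into (3) gives $\gamma'\le\eta'+(2\mathcal D^{\rm bal}(G)-1)(\Delta-\eta')$. Therefore
$$2\mathcal D^{\rm bal}(G)-1\ge\frac{\gamma'-\eta'}{\min(\eta',1-\eta')},$$
which is the third claim. ∎

### A.3 Proof of Theorem 1

**Some listed score is good.** In every round, the true labeling is among those used. We analyze that labeling.

With fresh keys, a round of §2.1.1 lists a good score with probability at least $\rho$. With a shared key, the gap of $s_S$ is at most $1$ and has mean at least $\gamma$, so $s_S$ is good with probability at least $\xi/2$.

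Now take a round of §2.1.2. Collecting $n$ instances of a given label takes at most $n/p$ draws in expectation. By Markov's inequality, the pool is filled with probability at least $1/2$. Conditioned on this, its members are independent samples from $\mathcal D^0$ and $\mathcal D^1$.

Apply Lemma 6 with $R_y=\mathbb E_{x\sim\mathcal D^y}P_x$, which is allowed by convexity of total variation. The test runs $L$ and accepts if $s_h$ is good. Markov's inequality gives $\Pr[N_0+N_1>t]\le\rho/4$. As $\eta\le1/2$, the square root is at most $\sqrt{\eta m/n}\le\rho/4$. Hence
$$\mathbb E_{\mathbf u}\min\{1,Bq(\mathbf u)\}\ge\rho/2 .\tag{4}$$
By concavity of $1-e^{-v}$, the probability that one of $T$ trials on the same pool succeeds is
$$1-(1-q)^T\ge(1-e^{-T/B})\min\{1,Bq\}.\tag{5}$$
So the round lists a good score with probability at least $\frac12(1-e^{-1})\frac\rho2>\frac\rho{10}$.

In every case, all rounds fail with probability at most $\tau/5$.

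**Edges join different labels.** Suppose $c(u)=c(v)$. For fresh keys, every $h$ satisfies $|s_h(u)-s_h(v)|\le\mathrm{TV}(P_u,P_v)\le\eta$.

For a shared key, let $S$ be any labeled sequence that avoids $u$ and $v$, whether or not its labels are correct. Bob can name $u,v$, request encodings of the instances of $S$, train on them with the labels of $S$, and apply the hypothesis to his challenge. He may also negate his answer. CIA privacy therefore gives $|s_S(u)-s_S(v)|\le\eta$.

Thus, when all estimates are accurate, no edge joins $u$ and $v$, and any label that is output is correct. This proves part 1.

**The test point reaches an anchor.** Apply Lemma 7 to the first good score on the list. Since $\mathcal D(Z_y)\ge p\xi/4$, the unlabeled vertices include some $z_0\in Z_0$ and $z_1\in Z_1$, except with probability $\tau/5$.

For a shared key, we also need that no vertex was drawn in any round. There are $O(\xi^{-1}\log(1/\tau))$ vertices, and they are independent of the $O(m\xi^{-1}\log(1/\tau))$ instances drawn in the rounds. The bound on point masses makes the probability of a coincidence at most $\tau/5$.

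Outside these failure events, any two far vertices are adjacent. So all vertices in $G$ lie in the component of the edge $z_0z_1$. If $\kappa>1$, then $G=X$ contains both $x$ and the anchor. The failure events have total probability at most $4\tau/5$, which proves part 2.

If $\kappa\le1$, then $\mathcal D^{\rm bal}(G)\ge\kappa>1/2$, and $\mathcal D(G)\ge2p\,\mathcal D^{\rm bal}(G)\ge p$. So $\lceil\ln(5/\tau)/p\rceil$ random anchors meet $G$ except with probability $\tau/5$. The test point is independent of $G$ and lies in it with probability at least $\kappa$. This proves part 3.

**Cost.** Each round uses $O(\ell)$ labels.

In §2.1.1, labelings are enumerated only if $\ell<m$ and either the key is shared or $\eta>1/2$. In both cases $\Lambda\ge m/8$.

In §2.1.2, we have $t\le n/4$ and $n\ge(\ell+\eta m)/2$, so $\ln B\le64\Lambda/\rho^2$. Labelings are enumerated only if $\ell\le16\eta m/\rho^2$. Then $\Lambda\ge\eta m/(1+16/\rho^2)$, so $n=O(\Lambda+1)$.

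Each round thus lists $e^{O(\Lambda+1)}$ scores. Hoeffding's inequality and a union bound over scores and vertices give the stated running time. ∎

### A.4 Proof of Theorem 2

Let $\mathcal D$ be uniform on $X=[M]\times\mathbb F_2^d\times\mathbb F_2$. The concept is $c(j,v,b)=\langle w_j,v\rangle\oplus b$, with $w_1,\dots,w_M$ independent and uniform. Our encoders ignore the key, so their NIA and CIA leakages coincide.

For part 1, the encoder outputs $x$ with probability $\eta$ and an erasure otherwise. Its leakage is $\eta$. Consider the hypothesis that applies $c$ to raw instances and answers $0$ on erasures. Its gap is $\eta$. In this case put $J=\emptyset$.

For part 2, let $\kappa=\kappa(\gamma,\eta)$, $\mu=\min(\eta,1-\eta)$ and $J=\{1,\dots,\lfloor\kappa M\rfloor+1\}$. The auxiliary information is $(w_j)_{j\in J}$. On input $x=(j,v,b)$, the encoder acts as follows.

- If $j\in J$, it outputs the bit $c(x)$ with probability $(1+\eta+\mu)/2$, and the opposite bit otherwise.
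- If $j\notin J$, it outputs $x$ with probability $\eta-\mu$, and a fair bit otherwise.

Take two instances with the same label. Their encodings are at distance $0$ if both are of the first type, and at most $\eta-\mu$ if both are of the second. If the types differ, the only output more likely under the first type is the correct bit, by exactly $\eta$. So the leakage is at most $\eta$. The hypothesis that copies bits and applies $c$ to raw instances has gap $\eta+(2|J|/M-1)\mu>\gamma$.

In both parts, the learner finds every $w_j$ that it needs by Gaussian elimination on the raw instances. It outputs a constant hypothesis if it fails. For fixed $M$ and $\eta$, any constant failure probability is reached with $m=O(d)$ samples. This gives the required utility under both definitions, and for fresh keys also when $\gamma=\eta$ in part 1.

Given the auxiliary information and $\ell$ label queries, the label of $(j,v,b)$ is uniform unless $j\in J$ or $v$ lies in the span of the queried vectors. The yield is therefore at most $|J|/M+2^{\ell-d}$. Take $M\ge2/\theta$, and then take $d$ large enough that $2^{\ell-d}\le\theta/2$ and $m/|X|\le\theta$. ∎

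### A.5 Proof of Theorem 3

We use the standard device of an oracle that helps only on well-formed inputs. Let $\mathcal D$ be uniform on $X=[N]\times\{0,1\}$, and let $c(i,b)=w_i\oplus b$ for a uniform $w\in\{0,1\}^N$.

The encoder computes a *payload* whose first component is $c(x)$, and appends a fresh $\lambda$-bit nonce. It then applies a random injection $\pi$ into $\{0,1\}^{3\lambda}$, which is built into both $E$ and $L$.

The learner checks that its $m$ strings are distinct and lie in the image of $\pi$, and that the supplied labels match the payloads. It also makes one further check, given below. If all checks pass, it returns the hypothesis that reads the label from the payload, which has gap $1$. Otherwise it returns the constant $0$.

- **Fresh keys.** The payload of $x=(i,b)$ is $(c(x),i)$ with probability $\eta$, and $(c(x),\bot)$ otherwise. The further check is that no index appears in two payloads. The NIA leakage is at most $\eta$.
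- **Shared key.** A key is a uniform pair $(\psi,a)$, where $\psi$ is a permutation of $X$ and $a\in\{0,1\}^m$. The payload is $(c(x),\psi(x),a\oplus H(\psi))$, for a random function $H$ built into $E$. The further check is that the second components are distinct and the third components are equal. For fixed $\pi$ and $H$, the values $\psi$ and $a\oplus H(\psi)$ are independent and uniform. Exchanging $\psi(x_0)$ with $\psi(x_1)$ while keeping $a\oplus H(\psi)$ fixed shows that the CIA leakage is $0$.

A genuine training set passes whenever its $m$ indices are distinct. This has probability at least $1-m^2/N$, which gives the claimed utility for large $N$.

**A dummy experiment.** Suppose that each encoder call draws its payload in secret and returns an independent uniform string, and that each learner call returns the constant $0$. Call a learner query *winning* if it consists of $m$ distinct, previously returned strings whose payloads pass the checks.

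Sample $\pi$ lazily. The real and dummy experiments can then be coupled to agree until the first winning query, unless one of the following occurs: a nonce repeats, a returned string has appeared before, or the extractor guesses an unreturned string in the image of $\pi$. The payload space and the number of calls are fixed, so these events have probability $o_\lambda(1)$ as $\lambda\to\infty$.

Condition on the extractor's entire view in the dummy experiment. This fixes the instances, keys and supplied labels behind every learner query. The unqueried bits $w_i$, the payload coins and $H$ keep their original independent distributions. We bound the probability that one query wins.

**Fresh keys.** Suppose the query involves $r$ distinct indices, with multiplicities $n_1,\dots,n_r$ summing to $m$. Its labels are all correct with probability at most $2^{-\max(0,r-\ell)}$.

Put $v_i=\eta(n_i-1)$. The $i$th index appears in at most one payload with probability
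$$(1-\eta)^{n_i-1}(1+v_i)\le e^{-v_i}(1+v_i)\le\exp\Big(-\frac{v_i^2}{2(1+v_i)}\Big).$$
The last step uses $v-\ln(1+v)=\int_0^v\frac{u}{1+u}\,du$. Since $\sum_iv_i=\eta(m-r)$, the Cauchy–Schwarz inequality gives
$$\sum_i \frac{v_i^2}{1+v_i}\ge\frac{\eta^2(m-r)^2}{r+\eta m}.$$
By independence, the query wins with probability at most
$$2^{-\max(0,r-\ell)}\exp\Big(-\frac{\eta^2(m-r)^2}{2(r+\eta m)}\Big).\tag{6}$$
If $r\ge\ell+\eta m/4$, this is at most $2^{-\eta m/4}\le e^{-\Lambda/10}$, because $\Lambda\le\eta m$. Otherwise $r\le m/2$, and (6) is at most
$$\exp\Big(-\frac{\eta^2m^2}{8(\ell+5\eta m/4)}\Big)\le e^{-\Lambda/10}.$$

**Shared key.** If the query involves two different permutations, its third components agree with probability at most $2^{-m}$. If it involves only one, it must use $m$ distinct instances to win, and hence at least $m/2$ indices. Its labels are then correct with probability at most $2^{\ell-m/2}\le2^{-m/4}$. Both bounds are below $e^{-m/10}$.

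**The yield.** The two experiments differ with probability at most $Te^{-\Lambda/10}+o_\lambda(1)$. In the dummy experiment, the test label is uniform given the view unless its index was queried, so the yield is at most $\ell/N$. The real yield is therefore at most $2Te^{-\Lambda/10}+\ell/N+o_\lambda(1)$. Take $N$ large and then $\lambda$ large. ∎

### A.6 Proofs of the corollaries

*Proof of Corollary 4.* The assumptions imply $\eta\to0$, $\eta m\to\infty$ and $\eta^2m^2/\ell\to\infty$. Set
$$n=\lfloor\ell/2-\ell^{2/3}\rfloor,\qquad t=\eta m/2+(\eta m)^{2/3}.$$
By Chebyshev's inequality, with probability $1-o(1)$ the $\ell$ labeled samples fill a pool, and $\Pr[\max(N_0,N_1)>t]=o(1)$. Lemma 6 then gives $\mathbb E\min\{1,Bq\}=1-o(1)$, where $\ln B=(\frac12+o(1))\eta^2m^2/\ell$.

By (5), $\lceil B\ln B\rceil$ learner calls list a good score with probability $1-o(1)$. Run §2.2 with $\xi=\gamma/4$, $\tau=1/m$, and any one of the labeled samples as the anchor. This makes no further learner calls. It succeeds with probability $1-o(1)$, because $G=X$ for large $m$.

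For the lower bound, use the protocols of Theorem 3 with $\theta=o(1)$. If $r\ge\ell+\eta m/4$, then (6) is at most $2^{-\eta m/4}=\exp(-\omega(\eta^2m^2/\ell))$. Otherwise $r=o(m)$ and $r+\eta m\le(1+o(1))\ell$, so (6) is at most $\exp(-(\frac12-o(1))\eta^2m^2/\ell)$. The last step of §A.5 now bounds the yield by $o(1)$. ∎

*Proof of Corollary 5.* The distributions $P_x$ are the same for $c$ and $c'$. Choose $h$ whose score has gap at least $\gamma$ for $c$, and apply Lemma 7 with a small $\xi$. By privacy, two far points have different labels under both concepts, so $c\oplus c'$ takes the same value on them. Hence $c\oplus c'$ is constant on $G$. This set has balanced measure greater than $1/2$, and it equals $X$ if $\gamma>2\eta+3\xi$. ∎

## B Alternate Privacy Game: Bounded Adversaries

The remark in [CGJ+21] also proposes computational indistinguishability. We handle it with the minimax argument behind the hardcore lemmas of [Imp95, MT10].

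**Proposition 8.** *Suppose instances, encodings and hypotheses have descriptions of at most $\sigma$ bits, and that $L$ and hypothesis evaluation have circuits of size $\sigma$. Then Theorem 1 still holds if the leakage bound is assumed only against circuits whose size is a fixed polynomial in $\sigma$ and in the time bound of that theorem.*

*Proof.* The adversaries used in §A.3 to show that edges join different labels are circuits of this size. Privacy is used in only one other place, namely (4), so it suffices to replace that bound.

Let $R_y=\mathbb E_{x\sim\mathcal D^y}P_x$. By Hoeffding's inequality, we can fix $O(\sigma/\xi^2)$ samples from each $R_y$ that estimate the gap of every hypothesis to within $\xi/4$. Let the test $A$ run $L$ and accept if the estimated gap is at least $\gamma-\xi/4$. It accepts genuine training sets with probability at least $\rho$, and it accepts only good scores.

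Let $\mathcal F$ consist of the functions obtained from $A$ by fixing its coins and all of its input except one encoding, together with their negations. Put $\epsilon=\rho/(16Bm)$, and write $Pf$ for the mean of $f$ under $P$.

We claim that for each $x$ there is a $P'_x$ with $\mathrm{TV}(P'_x,R_{c(x)})\le\eta$ and $|P_xf-P'_xf|\le\epsilon$ for all $f\in\mathcal F$.

Suppose not, and write $R=R_{c(x)}$. By the minimax theorem, some convex combination $\bar f$ of members of $\mathcal F$ satisfies $P_x\bar f>P'\bar f+\epsilon$ for every $P'$ within distance $\eta$ of $R$. By sampling, some average $g$ of $O(\sigma/\epsilon^2)$ members of $\mathcal F$ is within $\epsilon/2$ of $\bar f$ everywhere. So $P_xg>P'g$ for all these $P'$.

Obtain $P'$ from $R$ by moving mass $\eta$, taken from the lowest values of $g$, to a maximizer of $g$. For every $v\le\max g$,
$$P'(g\ge v)=\min\{1,R(g\ge v)+\eta\}.$$
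Integrating over $v$ shows that some threshold satisfies $P_x(g\ge v)>R(g\ge v)+\eta$. By averaging, the same inequality holds with $R$ replaced by some $P_{x'}$ with $c(x')=c(x)$. Thresholding $g$ is a circuit of the permitted size, so this contradicts privacy and proves the claim.

Now apply Lemma 6 to $(P'_x)$ and $A$. By a hybrid argument, switching between $P$ and $P'$ changes the acceptance probability of $A$ by at most $m\epsilon$. This holds both for genuine sets and for sets resampled from any fixed pool. Hence, for the real encoder,
$$\mathbb E_{\mathbf u}\min\{1,Bq(\mathbf u)\}\ge\rho/2-m\epsilon-Bm\epsilon\ge3\rho/8 .$$
A round therefore lists a good score with probability at least $\frac12(1-e^{-1})\frac{3\rho}8>\frac\rho{10}$, as §A.3 requires. ∎
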